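# FrameDICE: How Many Dual Variables Does Offline Estimation of Stationary Values Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small a saddle-point objective for behavior-agnostic density ratio learning can be. With $S$ states and $N$ state-action pairs, GradientDICE (Zhang et al., 2020b) has $N$ primal and $N+1$ dual variables. We show that no quadratic objective with an affine readout can save more than two of them. Nonlinear objectives can save many more. Among single-transition objectives with a nonsingular Hessian, we find every pair of primal and dual dimensions at which the ratio can be recovered up to scale. With $k\le S-1$ dual variables, exactly $(S-k)N-\binom{S-k+1}{2}$ primal variables are necessary and sufficient. A new family of objectives, FrameDICE, attains this bound. The same order of growth is necessary even when only the scalar policy value is required.

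## 1 Introduction

Off-policy evaluation asks for the performance of a target policy given transitions collected by other policies. One approach reweights the data by the ratio between the target occupancy and the sampling distribution (Liu et al., 2018). The ratio solves a linear equation, but the squared residual of that equation cannot be estimated without bias from one transition. This is the double sampling problem (Baird, 1995).

DualDICE (Nachum et al., 2019) and GenDICE (Zhang et al., 2020a) avoid double sampling by introducing dual variables, and they need no knowledge of the behavior policy. GradientDICE (Zhang et al., 2020b) removes the positivity constraint and the nonlinear parameterization of GenDICE. The result is a quadratic saddle-point problem with linear updates. Its dual variables outnumber the entries of the ratio, and they are discarded after training.

In this paper, we ask how many of these variables are needed, and whether dual variables can be exchanged for primal ones. We obtain three answers.

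1. **GradientDICE is nearly optimal in its own class.** A quadratic objective with an affine readout needs $2N-1$ variables, against the $2N+1$ of GradientDICE. It needs $\lfloor N/2\rfloor$ dual variables however many primal variables it has.
2. **Outside that class there is an exact trade-off.** The ratio can be recovered up to scale with $N-1$ primal and $S-1$ dual variables. Each further dual variable removed costs at least $N-S$ primal variables. We determine the whole feasible region.
3. **Asking only for the policy value does not remove this cost.** With $k$ dual variables, at least $\frac12(N-A)(S-k-4)$ variables are needed, where $A$ is the number of actions.

All results hold for both the discounted and the average reward criterion.

## 2 Background

We consider an MDP with $S\ge2$ states and $A\ge2$ actions, and write $N\doteq SA$ and $n\doteq S-1$. The discount $\gamma\in(0,1]$, initial distribution $\tilde\mu_0$, reward function $r$ and target policy $\pi$ are fixed and known, with $\pi(a|s)>0$ for all $s,a$. A *problem* is a strictly positive distribution of transitions,
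$$M(s,a,s')=d_\mu(s,a)\,p(s'|s,a).$$

Let $H\doteq\{y\in\mathbb R^S:1^\top y=0\}$ and
$$\phi(s,s')\doteq e_s-\gamma e_{s'}-(1-\gamma)\tilde\mu_0\in H.$$
For any real array $X(s,a,s')$, define
$$d_X(s,a)\doteq\sum_{s'}X(s,a,s'),\qquad B_X\doteq\sum_{s,a,s'}X(s,a,s')\,\phi(s,s')e_{sa}^\top ,$$
and $D_X\doteq\operatorname{diag}(d_X)$. Since $\gamma>0$, the map $X\mapsto(d_X,B_X)$ is a linear bijection onto $\mathbb R^N\times\operatorname{Hom}(\mathbb R^N,H)$.

Let $(\Pi y)(s,a)\doteq\pi(a|s)y(s)$ and $\Omega\doteq D_M^{-1}\Pi$. If $P$ is the state transition matrix of $\pi$, then
$$F\doteq B_M\Omega=I-\tilde P^\top,\qquad \tilde P\doteq\gamma P+(1-\gamma)1\tilde\mu_0^\top .$$
The matrix $\tilde P$ is positive and stochastic. By the Perron–Frobenius theorem, $\ker F$ is spanned by a positive probability vector $x$, the state occupancy of $\pi$. Hence $G\doteq F|_H:H\to H$ is invertible. The density ratio and the policy value are
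$$\tau_*=\Omega x,\qquad \rho=\bar r^\top x,\qquad\text{where }\bar r\doteq\Pi^\top r .$$

An *objective* is a function $\ell(z;s,a,s')$ that is $C^2$ in a parameter $z$, which ranges over a manifold. We write
$$L_X(z)\doteq\sum_{s,a,s'}X(s,a,s')\,\ell(z;s,a,s').$$
The function $\ell$ does not depend on $M$. It may include regularizers and averages over auxiliary samples from $\tilde\mu_0$ and $\pi$.

**Assumption 1.** For some problem $M_0$, the function $L_{M_0}$ has a stationary point $z_0$ with nonsingular Hessian $Q$.

The objective has *type* $(m,k)$ if $Q$ has $m$ positive and $k$ negative eigenvalues. In particular, a saddle point satisfying Assumption 1, with $m$ minimized and $k$ maximized variables, has type $(m,k)$.

The implicit function theorem extends $z_0$ to a $C^1$ family of stationary points $z(M)$. The objective *determines* a quantity $g$ if some readout $\psi$ satisfies $\psi(z(M))=g(M)$ for all problems $M$ near $M_0$. Unless stated otherwise, $\psi$ is arbitrary.

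Tabular GradientDICE without ridge regularization has type $(N,N+1)$ and determines $\tau_*$. Indeed, the primal block of its Hessian is zero, the dual block is negative definite, and the coupling block is injective by the Perron–Frobenius theorem. Since tables are a special case of linear features, our lower bounds also constrain methods designed for general features.

## 3 Limits of Saddle-Point Objectives

The three theorems of this section are proved in the appendix. They require correctness only near one problem, and they do not assume convexity.

### 3.1 Use of Quadratic Objectives

Linear primal-dual updates come from objectives that are quadratic in $z\in\mathbb R^{m+k}$.

**Theorem 1.** *Suppose a quadratic objective of type $(m,k)$ determines $\tau_*$ through an affine readout. Then*
$$m+k\ge2N-1\qquad\text{and}\qquad\min\{m,k\}\ge\lfloor N/2\rfloor .$$
*There is such an objective of type $(N,N)$.*

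**Remark 1.** The affine readout matters for the second inequality. A quadratic loss can estimate all of $M$ with no dual variables, after which a nonlinear readout solves the estimated MDP.

In short, *within its own class, GradientDICE can be reduced by one variable but not by three.*

### 3.2 Use of Nonlinear Objectives

We now allow any objective and any readout, and ask only for the line $\mathbb R\tau_*$. This suffices for evaluation, because $\rho=\mathbb E_{d_\mu}[\tau r]/\mathbb E_{d_\mu}[\tau]$ for every nonzero $\tau$ on that line. Define
$$\Phi(h)\doteq(S-h)N-\binom{S-h+1}{2}+h,\qquad 0\le h\le S-1.$$

**Theorem 2.** *Let $h\doteq\min\{m,k,S-1\}$. An objective of type $(m,k)$ that determines $\mathbb R\tau_*$ exists if and only if*
$$m+k\ge\Phi(h).$$

The smallest total is $\Phi(S-1)=N+S-2$. For $k\le S-1$, the least number of primal variables is as follows.

| Dual variables | Primal variables |
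|---|---|
| $S-1$ | $N-1$ |
| $S-2$ | $2N-3$ |
| $S-3$ | $3N-6$ |
| $S-i$ | $iN-\binom{i+1}{2}$ |

The last entry is the dimension of the manifold of orthonormal $i$-frames in $\mathbb R^N$.

To prove necessity, we consider changes of $M$ that leave the solution $z(M)$ fixed. Such a change still alters the sensitivity of $z$ to other perturbations, and it does so through a $Q$-self-adjoint operator. It alters the sensitivity of $\tau_*$ through an operator that need not be self-adjoint. The asymmetric part must be carried by an isotropic subspace of $Q$, meaning a subspace on which the form vanishes. Such a subspace has dimension at most $\min\{m,k\}$. With few dual variables, the objective can therefore ignore only a limited set of changes. Sufficiency is proved in Section 4.

In short, *a dual function on states is enough, and every further saving costs at least $N-S$ primal variables.*

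### 3.3 Estimating Only the Policy Value

An objective for $\rho$ could use a ratio, a value function, parts of both, or neither. The next bound covers all these cases.

**Theorem 3.** *Suppose $\bar r$ is not constant. If an objective of type $(m,k)$ determines $\rho$, then with $h\doteq\min\{m,k,S-1\}$,*
$$m+k\ge\tfrac12A(S-1)(S-h-4).$$

**Remark 2.** Appending an estimate of $d_\mu$ to the objective of Section 4 determines $\rho$ with $h$ dual variables and $\Phi(h)+N$ variables in total. The optimal size is therefore $\Theta(N(S-h))$ whenever $S-h\ge5$.

In short, *any objective of size $O(N)$ that determines the policy value has at least $S-O(1)$ dual variables.*

## 4 FrameDICE

Fix $h\in\{0,\dots,n\}$ and let $j\doteq n-h$. The ratio satisfies $n$ independent flow equations $B_M\tau=0$. We enforce $h$ of them with dual variables. For the other $j$, we learn an orthonormal frame that spans their coefficient vectors.

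Let $\phi_1$ consist of coordinates $1,\dots,j$ of $\phi$, and $\phi_2$ of coordinates $j+1,\dots,n$. Let $B_1,B_2$ be the corresponding rows of $B_M$. The primal variables are:

- a frame $O\in\mathbb R^{N\times j}$ with $O^\top O=I$;
- a strictly positive policy $\beta$;
- a vector $u\in\mathbb R^h$.

They define
$$\tau(s,a)\doteq\frac{\pi(a|s)}{\beta(a|s)}\,w(s),\qquad w\doteq(w_1,\dots,w_j,u,1),$$
where $w_1,\dots,w_j$ solve $O^\top\tau=0$. We restrict the parameters to the open set on which this $j\times j$ system is nonsingular. With a dual variable $f\in\mathbb R^h$, the FrameDICE objective is
$$
\ell\doteq-e_{sa}^\top O\phi_1(s,s')+\frac12\sum_{b=1}^{A-1}\big(\beta(b|s)-\mathbb 1\{a=b\}\big)^2+\tau(s,a)f^\top\phi_2(s,s')-\frac12\|f\|^2. \tag{1}
$$
The number of primal variables is
$$jN-\binom{j+1}{2}+(N-S)+h=\Phi(h)-h .$$

### 4.1 Consistency Analysis

**Proposition 1.** *For every problem $M$, FrameDICE has a unique saddle point. It has type $(\Phi(h)-h,\,h)$, and its $\tau$ is a positive multiple of $\tau_*$.*

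*Proof.* The leading $j\times j$ block of $\tilde P$ has row sums less than one. So the leading block of $F$ is invertible, and $B_1$ has full row rank. Write the polar decomposition $B_1^\top=O_*\Sigma$ with $\Sigma\succ0$. The first term of (1) has expectation
$$-\operatorname{tr}(B_1O)=-\operatorname{tr}\Sigma+\tfrac12\operatorname{tr}\big((O-O_*)\Sigma(O-O_*)^\top\big).$$
It has the unique, nondegenerate minimizer $O_*$. The expectation of the second term has the unique, nondegenerate minimizer $\beta_*(a|s)=d_\mu(s,a)/d_\mu(s)$, where $d_\mu(s)$ is the state marginal.

At $(O_*,\beta_*)$ we have $\tau=\Omega y$ with $y(s)=d_\mu(s)w(s)$. The system $O_*^\top\tau=0$ says that the first $j$ entries of $Fy$ vanish, so it is nonsingular in $w_1,\dots,w_j$. Since $Fy\in H$, the additional condition $B_2\tau=0$ is equivalent to $Fy=0$. Exactly one solution has $w(S)=1$. Thus the affine map $u\mapsto B_2\tau$ has a unique zero $u_*$ and is invertible. At $u_*$, the vector $\tau$ is a positive multiple of $\tau_*$.

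The point $(O_*,\beta_*,u_*,0)$ is a saddle point. Maximizing over $f$ replaces the last two terms of $L_M$ by $\frac12\|B_2\tau\|^2$. The resulting function has only the minimizer $(O_*,\beta_*,u_*)$, so the saddle point is unique.

The Hessian there is the sum of the positive definite forms in $\dot O$ and $\dot\beta$ and the form $2\dot f^\top(B_2\dot\tau-\dot f/2)$. By invertibility in $u$, we may take $B_2\dot\tau-\dot f/2$ as a coordinate in place of $\dot u$. The last form then contributes $h$ positive and $h$ negative eigenvalues. ∎

*Proof of sufficiency in Theorem 2.* Negating an objective exchanges $m$ and $k$. Adding a variable $t$ with loss $\pm t^2$ increases either one. Together with Proposition 1, these operations give all the required types with $\min\{m,k\}<n$.

If $m,k\ge n$, take $h=n$. The second term of (1) has $N-S$ squares, indexed by $(s,b)$. Reversing the sign of one square preserves the stationary point and, by the Hessian computation above, changes one positive eigenvalue to a negative one. This gives all types with $m,k\ge n$ and $m+k=N+S-2$. Larger types follow by adding variables. ∎

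**Remark 3.** The normalized ratio costs one more variable of each kind. Following GradientDICE, add $\eta\,(t\tau(s,a)-1)-\eta^2/2$ and output $t\tau$. For $h=n$ this gives type $(N,S)$, against $(N,N+1)$ for GradientDICE.

**Remark 4.** We use FrameDICE to show that Theorem 2 is tight. We do not claim that it is globally convex-concave, or that stochastic updates converge from every initialization.

## 5 Related Work

DualDICE, GenDICE, GradientDICE and the regularized Lagrangians of Yang et al. (2020) all optimize over two state-action functions. Liu et al. (2018) use state functions with a known behavior policy, and Chen et al. (2020) estimate that policy. The case $h=S-1$ of FrameDICE combines these two ideas in one objective. Its frame term is the orthogonal Procrustes loss (Schönemann, 1966).

The closest lower bounds concern elicitation complexity, the number of parameters a minimized loss needs in order to determine a statistic (Osband, 1985; Frongillo & Kash, 2021). Finocchiaro et al. (2021) obtain such bounds from affine subspaces contained in level sets, which is also our starting point. That argument alone gives at most $N-1$ for $\mathbb R\tau_*$, whose level sets are affine of that codimension. Fissler & Ziegel (2016) use the symmetry of the Hessian to restrict consistent losses. These works treat minimization. We know of no earlier bound that relates the numbers of minimized and maximized variables.

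Our tools have other origins as well. The proof of Theorem 1 adapts the dual variety method for determinantal complexity (Mignon & Ressayre, 2004; Landsberg et al., 2013). The use of isotropic invariant subspaces is standard in indefinite linear algebra (Gohberg et al., 2005). Differentiating at a point of maximal rank follows Flanders (1962).

Dual variables can be avoided outside our setting. Feng et al. (2019) use a loss on pairs of transitions, and van der Laan & Kallus (2026) learn the ratio by minimizing a sequence of losses.

## 6 Conclusion

GradientDICE is within two variables of the smallest quadratic objective with an affine readout. Nonlinearity reduces the dual from a state-action table to a state table, and Theorem 2 gives the exact price of going further. Our results concern exact consistency, one transition per sample, and nonsingular Hessians. A gap of one variable in the total of Theorem 1 and a constant factor in Theorem 3 remain open.

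## A Proofs

### A.1 Proof of Theorem 1

Define a square matrix, linear in $X$, by
$$J_X\tau\doteq(B_X\tau,\,[D_X\tau])\in H\times(\mathbb R^N/\Pi H),$$
and let $\chi(X)\doteq\det J_X$. We allow complex $X$ and use two facts.

**(a)** If $d_X$ has no zero entry, the second block has kernel $\Omega H$, where $\Omega=D_X^{-1}\Pi$. For fixed $d_X$, the polynomial $\chi$ is then a nonzero multiple of $\det(B_X\Omega|_H)$.

**(b)** If $d_X$ has at most one zero entry, the second block is onto. This holds because $\Pi H$ lies in no coordinate hyperplane.

For a problem $M$, the matrix $J_M$ is invertible by (a), and $J_M\tau_*=b_0\doteq(0,[\Pi\tilde\mu_0])$. In any fixed basis, $f^\top(J_M\tau-b_0)-\frac12\|f\|^2$ is therefore an objective of type $(N,N)$ as required.

**Step 1: $\chi$ is irreducible of degree $N$.** For generic $d_X$, fact (a) and the irreducibility of the determinant show that $\chi$ is irreducible as a polynomial in $B_X$. So a nontrivial factorization has a nonconstant factor depending on $d_X$ alone. Its zero set is a hypersurface, which contains a point with at most one zero entry. At that point, (b) lets us choose $B_X$ with $J_X$ invertible, a contradiction.

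**Step 2: $\chi$ divides the Hessian determinant.** Up to a constant, write $L_X(z)=\frac12z^\top Q_Xz-b_X^\top z$. Then $q(X)\doteq\det Q_X$ is nonzero and homogeneous of degree $m+k$. On an open cone around $M_0$,
$$(1^\top d_X)\,J_X^{-1}b_0=\psi(Q_X^{-1}b_X),$$
so this is an identity of rational functions. Each entry on the left is a polynomial of degree $N$ divided by $\chi$. Some entry is nonconstant, and by Step 1 that entry is in lowest terms. The right side has denominator $q$, because $\psi$ is affine. Hence $q=\chi\chi'$ for a polynomial $\chi'$.

**Step 3: total size.** If $\chi$ divides $\chi'$, then $m+k\ge2N$. Suppose it does not.

Let $Z$ be the Zariski closure of the set of linear functionals $X\mapsto\zeta^\top Q_X\zeta$, for $\zeta\in\mathbb C^{m+k}$. It is a cone of dimension at most $m+k$. The adjugate of a singular complex symmetric matrix has the form $\zeta\zeta^\top$, so $\nabla q\in Z$ wherever $q=0$. On $\{\chi=0\}$ we have $\nabla q=\chi'\nabla\chi$, and $\chi'\neq0$ on a dense subset. Thus $\nabla\chi\in Z$ throughout $\{\chi=0\}$.

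Take any complex vectors $u_1\in H\setminus\{0\}$, $u_2\in(\Pi H)^\perp$, and $v\in\mathbb C^N$ with no zero entry. We construct a point at which $J$ has corank one, right kernel $\mathbb Cv$ and left kernel $\mathbb C(u_1,u_2)$.

Choose $y\in H$ with no zero entry and set $d=(\Pi y)/v$ entrywise, so that $v\in\Omega H$. Use coordinates on $H$ whose first coordinate is the functional $u_1^\top$. Let the first row of $B$ be $-u_2^\top\operatorname{diag}(d)$, which vanishes on $\Omega H$. Choose the other $n-1$ rows so that their common kernel within $\Omega H$ is $\mathbb Cv$. The point $(d,B)$ has the required kernels.

At this point, $\nabla\chi$ is a nonzero multiple of
$$X\mapsto u_1^\top B_Xv+u_2^\top D_Xv .$$
This functional determines $u_1v^\top$ and the entrywise product of $u_2$ and $v$. It therefore determines $(u_1,u_2,v)$ up to the scaling $(\lambda u_1,\lambda u_2,v/\lambda)$. Hence
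$$m+k\ge\dim Z\ge n+(N-n)+N-1=2N-1.$$

**Step 4: the smaller dimension.** The pole assignment theorem (Wonham, 1967), with the controllability test of Hautus (1969), states the following. Suppose real matrices $T,\Lambda$ are such that $[T-\lambda I,\ \Lambda]$ has full row rank for all $\lambda\in\mathbb C$. Then $T+\Lambda B$ attains every real monic characteristic polynomial of the appropriate degree as the real matrix $B$ varies.

Choose a real $d_X$ for which the $N$ ratios $d_X/d_{M_0}$ are distinct. Write $J_{M_0}^{-1}J_X=T+\Lambda B_X$, where $T\tau=J_{M_0}^{-1}(0,[D_X\tau])$ and $\Lambda y=J_{M_0}^{-1}(y,0)$. After multiplication by $J_{M_0}$, the rank condition says that $\tau\mapsto[(D_X-\lambda D_{M_0})\tau]$ is onto. This holds by (b).

We can thus choose $B_X$ so that $J_{M_0}^{-1}J_X$ has $\lfloor N/2\rfloor$ distinct eigenvalues $\lambda_i$ with positive imaginary part. Restricting $\chi\mid q$ to the line $M_0+tX$ shows that these are eigenvalues of $Q^{-1}Q_X$. The corresponding eigenvectors $\zeta_i$ satisfy
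$$(\lambda_i-\bar\lambda_l)\,\zeta_l^*Q\zeta_i=0\qquad\text{for all }i,l.$$
They span an isotropic subspace of a Hermitian form of signature $(m,k)$. Hence $\lfloor N/2\rfloor\le\min\{m,k\}$. ∎

### A.2 Two Lemmas

We work in a chart around $z_0$, with tangent space $U\doteq\mathbb R^{m+k}$, and write $\partial$ for differentials with respect to $M$. Define
$$E\doteq\{X:1^\top d_X=0\},\qquad E_0\doteq\{X:d_X=0\},\qquad\mathcal L\doteq\{K\in E:\nabla L_K(z_0)=0\}.$$
For $K\in\mathcal L$, let $M_t\doteq M_0+tK$ and $C_K\doteq Q^{-1}\nabla^2L_K(z_0)$. Each $C_K$ is self-adjoint for $Q$.

**Lemma 1.** *We have $\mathcal L=\ker\partial z(M_0)$. For $K\in\mathcal L$ and small $t$,*
$$z(M_t)=z_0,\qquad\partial z(M_t)=(I+tC_K)^{-1}\partial z(M_0). \tag{2}$$
*Given finitely many smooth maps $g$ on problems, we may move $M_0$ slightly so that the following holds for each of them. If $K\in\mathcal L$ and $g$ is constant along $M_t$, then the image of $\partial(z,g)(M_t)$ does not depend on small $t$.*

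*Proof.* The point $z_0$ is stationary for $L_{M_t}$, so $z(M_t)=z_0$ by local uniqueness. Differentiating $\nabla L_M(z(M))=0$ at $M_t$ gives
$$\big(Q+t\nabla^2L_K(z_0)\big)\,\partial z(M_t)X=-\nabla L_X(z_0),$$
which proves the first claims.

Move $M_0$ to a nearby point where the rank of $\partial(z,g)$ is maximal, and hence locally constant. Do this for each $g$ in turn. The type does not change. By the constant rank theorem, $(z,g)$ maps a neighborhood of $M_0$ submersively onto a submanifold. The image of $\partial(z,g)(M_t)$ is the tangent space of that submanifold at the fixed point $(z_0,g(M_0))$. ∎

Applying the lemma to a constant $g$ shows that $U_1\doteq\operatorname{im}\partial z(M_0)$ is invariant under every $C_K$.

Fix a subspace of $\mathcal L$. A *module* is a finite-dimensional space with an operator for each $K$ in that subspace, depending linearly on $K$. Submodules are common invariant subspaces, and module maps commute with the operators. The dual module carries the transposed operators. A module is *symmetric* if its operators are self-adjoint for one nondegenerate symmetric bilinear form. The module $U$, with operators $C_K$, is symmetric. In particular, the $Q$-orthogonal complement of a submodule is a submodule.

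**Lemma 2.** *Let $\Psi:U_1\to V$ be a surjective module map. There are submodules $V_0\subseteq V_1\subseteq V$ such that $V_1/V_0$ is symmetric and, with $\alpha\doteq\dim V_0$ and $c\doteq\dim V/V_1$,*
$$\alpha+c\le\min\{m,k\},\qquad m+k\ge\dim U_1+\alpha,\qquad\dim U_1\ge\dim V+c .$$

*Proof.* Let $U_2\doteq\ker\Psi$, $U_3\doteq U_1\cap U_2^\perp$ and $R\doteq U_3\cap U_3^\perp$. Set $V_1\doteq\Psi(U_3)$ and $V_0\doteq\Psi(R)$. The space $R$ is isotropic and contains $U_2\cap U_3$. Hence $V_1/V_0\cong U_3/R$, on which $Q$ is nondegenerate.

Let $e\doteq\dim(U_2\cap U_3)$. Then $\alpha=\dim R-e$. Since $\dim U_3\ge\dim U_1-\dim U_2=\dim V$, we also have $c\le e$. This gives $\alpha+c\le\dim R\le\min\{m,k\}$, and $\dim U_1=\dim V+\dim U_2\ge\dim V+c$.

Finally, $U_3^\perp=U_1^\perp+U_2$ and $U_2\subseteq U_1$, so $R\subseteq(U_1\cap U_1^\perp)+U_2$. Therefore $\alpha\le\dim U_1^\perp=m+k-\dim U_1$. ∎

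### A.3 Proof of Necessity in Theorem 2

Apply Lemma 1 with $g(M)=\mathbb R\tau_*(M)$, a map into projective space. Write $\tau\doteq\tau_*(M_0)$. We identify the tangent space at $\mathbb R\tau$ with $V\doteq\mathbb R^N/\mathbb R\tau$, whose dimension is $\nu\doteq N-1$. Since $A\ge2$, we have $\nu\ge2n+1$. Modules in this proof are taken over $\mathcal L_0\doteq\mathcal L\cap E_0$.

**Step 1: reduction to $\mathcal L_0$.** Along $K\in\mathcal L$, the line $\mathbb R\tau_*$ is constant. At each state, $d_\mu(s,\cdot)$ is proportional to $\pi(\cdot|s)/\tau(s,\cdot)$. Hence $d_K(s,\cdot)$ is a multiple of $d_\mu(s,\cdot)$. As $1^\top d_K=0$, the vectors $d_K$ span at most $S-1$ dimensions. Since $\dim E=Nn+N-1$,
$$\dim U_1=\dim E-\dim\mathcal L\ge Nn+N-S-\dim\mathcal L_0. \tag{3}$$

**Step 2: $V$ is a quotient of $U_1$.** Let $K\in\mathcal L_0$. Along $M_t$ the sampling distribution is fixed, so $\Omega$, $\tau_*$ and $x$ are constant. In particular, $B_K\tau=0$.

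Differentiate $B_M\tau_*=0$ and $\tau_*=\Omega x$ at $M_t$ in a direction $X\in E$:
$$B_X\tau+B_{M_t}\dot\tau_t=0,\qquad\dot\tau_t=\dot\Omega x+\Omega\dot x_t,\qquad\dot x_t\in H .$$
Here $\dot\Omega$ does not depend on $t$. Subtracting the equations at $t=0$ gives $G(\dot x_t-\dot x_0)=-tB_K\dot\tau_t$, and so
$$\dot\tau_t=(I+tT_K)^{-1}\dot\tau_0,\qquad T_K\doteq\Omega G^{-1}B_K. \tag{4}$$
Since $T_K\tau=0$, these operators make $V$ a module. Their ranges lie in the image $W$ of $\Omega H$ in $V$. Because $x\notin H$, the space $W$ has dimension $n$, and the operator $T_K$ on $V$ determines $K$.

Let $\Gamma\subseteq U\oplus V$ be the image of $\partial(z,g)(M_0)$. If $\partial z(M_0)X=0$, then $X\in\mathcal L$, so $g$ is constant along $X$. Thus $\Gamma$ is the graph of a linear map $\Psi:U_1\to V$. By Lemma 1, (2) and (4), $\Gamma$ is invariant under $C_K\oplus T_K$. So $\Psi$ is a module map.

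Varying $d_\mu$ with $p$ fixed gives $\dot\tau=-\tau\dot d/d_\mu$ entrywise, for any $\dot d$ with zero sum. These vectors and $\tau$ span $\mathbb R^N$. Hence $\Psi$ is onto, and Lemma 2 supplies $V_0,V_1,\alpha,c$.

**Step 3: counting.** If $\alpha+c\ge n$, Lemma 2 gives $h=n$ and $m+k\ge\nu+\alpha+c\ge\Phi(n)$, as required.

Otherwise, let $w\doteq\dim(W\cap V_0)\le\alpha$ and $h'\doteq w+c$. Then $h'\le h$.

The operator induced by $T_K$ on $V_1/V_0$ is self-adjoint for a fixed nondegenerate form $\Sigma$. Its range lies in a fixed space of dimension at most $n-w$. Such an operator equals $\Xi\Sigma$ for a symmetric matrix $\Xi$ with the same range. The induced operators therefore span at most $\binom{n-w+1}{2}$ dimensions.

If the induced operator vanishes, then $T_K$ maps $V_1$ into $W\cap V_0$ and a complement of $V_1$ into $W$. Consequently,
$$\dim\mathcal L_0\le\binom{n-w+1}{2}+(\nu-c)w+cn\le\binom{n-h'+1}{2}+w\nu+2cn .$$
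Using $w\le\alpha$ and $2n\le\nu-1$, we obtain
$$\dim\mathcal L_0-\alpha\le\binom{n-h'+1}{2}+h'(\nu-1)\le\binom{n-h+1}{2}+h(\nu-1).$$
The last step holds because the middle expression increases with $h'$ on $\{0,\dots,n\}$. Combining this with (3) and Lemma 2,
$$m+k\ge\dim U_1+\alpha\ge Nn+N-S-\binom{n-h+1}{2}-h(N-2)=\Phi(h).\qquad∎$$

### A.4 Proof of Theorem 3

After negating $\ell$ if necessary, assume $k\le m$. The claim is trivial for $k\ge n$, so assume $h=k<n$.

Append a variable $\hat d\in\mathbb R^N$ with loss $\frac12\|\hat d-e_{sa}\|^2$, whose solution is $\hat d(M)=d_M$. From now on $z,U,U_1,\mathcal L$ refer to this enlarged objective. Its Hessian still has $k$ negative eigenvalues. We have $\mathcal L\subseteq E_0$ and
$$m+k\ge Nn-\dim\mathcal L. \tag{5}$$
Also, every vector in the range of $C_K$, for $K\in\mathcal L$, has zero $\hat d$-component.

Let $v\doteq G^{-\top}\bar r_H\ne0$, where $\bar r_H$ is the orthogonal projection of $\bar r$ on $H$. Apply Lemma 1 to the maps $(x,v)$ and $F$. For $K\in E_0$, we have $F(M_0+tK)=F+t\Delta_K$ with $\Delta_K\doteq B_K\Omega$. We bound separately the dimensions of
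$$\mathcal P\doteq\{\Delta_K:K\in\mathcal L\},\qquad\mathcal N\doteq\{K\in\mathcal L:\Delta_K=0\},$$
which sum to $\dim\mathcal L$.

**Step 1: the sensitivities of $x$ and $v$.** Along $F+t\Delta$, with $\Delta_H\doteq\Delta|_H$, differentiation gives
$$\dot x=-G^{-1}\Delta x,\qquad\dot v=-G^{-\top}\Delta_H^\top v,\qquad\dot\rho=-v^\top\Delta x,\qquad\ddot\rho=2\dot v^\top G\dot x. \tag{6}$$
The quantities $\Delta x$ and $\Delta_H$ can be chosen independently, and $v\neq0$. So $\partial(x,v)$ maps $E_0$ onto $\mathcal V\doteq H\oplus H$.

Equip $\mathcal V$ with the nondegenerate quadratic form $\dot v^\top G\dot x$. Since $\rho$ is constant along $\mathcal L$, the subspace $Y\doteq\partial(x,v)\mathcal L$ is isotropic. Therefore
$$\mathcal L'\doteq\mathcal L\cap\ker\partial(x,v)$$
has codimension at most $n$ in $\mathcal L$. It contains $\mathcal N$. Modules in this proof are taken over $\mathcal L'$.

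For $K\in\mathcal L'$ we have $\Delta_Kx=0$ and $\Delta_{K,H}^\top v=0$, so $x$ and $v$ are constant along $M_t$. Define
$$T_K\doteq G^{-1}\Delta_{K,H},\qquad\hat T_K\doteq T_K\oplus G^{-\top}\Delta_{K,H}^\top .$$
These make $H$ and $\mathcal V$ modules, and $\hat T_K$ is self-adjoint for the form on $\mathcal V$. By (6), on $E_0$,
$$\partial(x,v)(M_t)=(I+t\hat T_K)^{-1}\partial(x,v)(M_0).$$

Let $\Gamma\doteq\partial(z,x,v)(M_0)E_0$. This is the part of the full image with zero $\hat d$-component. Lemma 1 therefore shows that $\Gamma$ is a submodule of $U\oplus\mathcal V$. It projects onto $\mathcal V$, and $\Gamma\cap\mathcal V=Y$. Thus $Y$ is a submodule, and $\mathcal V/Y$ is a quotient of a submodule of $U$.

It follows that *every composition factor of $H$ is a composition factor of $U$.* Indeed, by the Jordan–Hölder theorem, such a factor occurs in $\mathcal V/Y$ or in $Y$. In the second case, its dual occurs in $Y^*\cong\mathcal V/Y^\perp$, which is a quotient of $\mathcal V/Y$. The claim follows because $U\cong U^*$.

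**Step 2: the structure of $U$.** Let $R$ be a maximal isotropic submodule of $U$, so that $\dim R\le k$. The module $R^\perp/R$ has no nonzero isotropic submodule. Each of its submodules is therefore nondegenerate, and it is an orthogonal direct sum of simple symmetric modules. Moreover, $U/R^\perp\cong R^*$. So every nonsymmetric composition factor of $U$ occurs in $R$, up to duality.

Call a module *trivial* if all its operators vanish. Let $\delta$ be the total dimension of the nonsymmetric composition factors of $R$, and $c$ the total dimension of its trivial composition factors. Then
$$c+\delta\le k. \tag{7}$$

**Step 3: bounding $\mathcal P$.** A composition series of $H$ makes all $T_K$ block triangular, with block sizes $n_i$. We count dimensions as follows.

- The off-diagonal blocks contribute at most $\sum_{i<l}n_in_l$.
- A symmetric factor contributes at most $\binom{n_i+1}{2}$.
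- The nonsymmetric factors fall into classes up to isomorphism and duality. One diagonal block determines the others in its class, so a class contributes at most $n_i^2=\binom{n_i+1}{2}+\binom{n_i}{2}$.

By Steps 1 and 2, the sizes of the class representatives sum to at most $\delta$. The operators $T_K$ thus span at most $\binom{n+1}{2}+\binom{\delta}{2}$ dimensions. For $K\in\mathcal L'$, the operator $T_K$ determines $\Delta_K$, because $\Delta_Kx=0$. Hence
$$\dim\mathcal P\le\binom{n+1}{2}+\binom\delta2+n. \tag{8}$$

**Step 4: bounding $\mathcal N$.** Taking the $\hat d$-component defines a module map $\operatorname{pr}$ from $U_1$ onto the trivial module $\mathcal D\doteq\{\dot d:1^\top\dot d=0\}$. Let
$$U'\doteq U_1\cap R^\perp,\qquad U''\doteq\{\dot z\in U':C_K\dot z\in R\text{ for all }K\in\mathcal L'\}.$$
The space $\mathcal D/\operatorname{pr}(U')$ is a trivial quotient of $U_1/U'$, which embeds in $R^*$. Its dimension is therefore at most $c$.

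The module $U'/(U_1\cap R)$ embeds in $R^\perp/R$, so it is a direct sum of simple modules. Its largest trivial submodule is $U''/(U_1\cap R)$. Hence $U'/U''$ has no nonzero trivial quotient, and $\operatorname{pr}(U'')=\operatorname{pr}(U')$. Thus $\operatorname{pr}(U'')$ has codimension at most $c$ in $\mathcal D$.

Let $\Gamma'$ be the image of $\partial(z,F)(M_0)$, and define
$$\mathcal P'\doteq\{\Delta:(\dot z,\Delta)\in\Gamma'\text{ for some }\dot z\in R\}.$$
The elements of $\Gamma'$ with $\dot z=0$ form $\mathcal P$, so $\dim\mathcal P'\le\dim\mathcal P+k$.

For $K\in\mathcal N$, the matrix $F$ is constant along $M_t$. For $X\in E$, with $\omega\doteq d_X/d_\mu$ entrywise,
$$\partial F(M_t)X=\partial F(M_0)X-tB_K\operatorname{diag}(\omega)\Omega .$$
By Lemma 1, $\partial(z,F)(M_t)X\in\Gamma'$ for all small $t$. Differentiating in $t$ and using (2) gives
$$\big(C_K\,\partial z(M_0)X,\ B_K\operatorname{diag}(\omega)\Omega\big)\in\Gamma'.$$
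So $B_K\operatorname{diag}(\omega)\Omega\in\mathcal P'$ whenever $\partial z(M_0)X\in U''$. The same holds for $\omega=1$, since $\Delta_K=0$. It therefore holds on a subspace of vectors $\omega$ that has codimension at most $c$ in $\mathbb R^N$ and does not depend on $K$.

Choose a set $\mathcal B$ of at most $c$ coordinates such that this subspace projects onto the remaining coordinates. Let $\mathcal N'$ consist of those $K\in\mathcal N$ for which the columns of $B_K$ indexed by $\mathcal B$ vanish. Its codimension in $\mathcal N$ is at most $cn$. For $K\in\mathcal N'$, we have $B_K\operatorname{diag}(\omega)\Omega\in\mathcal P'$ for every $\omega$.

Taking $\omega=e_{sa}$ shows that column $(s,a)$ of $B_K$ lies in
$$H_s\doteq\{b\in H:be_s^\top\in\mathcal P'\}.$$
These spaces satisfy $\sum_s\dim H_s\le\dim\mathcal P'$. The equation $\Delta_K=0$ determines one column at each state from the other $A-1$. Hence
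$$\dim\mathcal N\le cn+(A-1)(\dim\mathcal P+k). \tag{9}$$

**Step 5: conclusion.** By (7), $\delta\le n$ and $A\ge2$, we have $A\binom\delta2+cn\le Akn/2$. Combining (8) and (9),
$$\dim\mathcal L\le A\binom{n+1}{2}+\frac{Akn}{2}+A(n+k)\le\frac{An}{2}(S+k+4).$$
Substituting this into (5) gives $m+k\ge\frac12An(S-k-4)$. ∎
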